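# The Price of Hidden Memory: Sharp Rates for Gaussian Mixture Transition Densities under Doeblin and Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Sangrey (2018) state that the transition density of a uniformly ergodic hidden Markov Gaussian mixture with finite variance can be learned at a nearly parametric rate in any dimension $D$. We show that no polynomial rate is attainable, and we find the rate that replaces it. Fix $D$ and leave the number of hidden states unrestricted. Suppose that the component means and covariances depend only on the hidden state, the covariances are bounded below, and a moment of order $\alpha\ge2$ is bounded. Under a one-step Doeblin condition with constant $1-\rho$, the minimax Kullback-Leibler risk from $T$ observations is, up to constant factors,

$$r_T=\exp\Big(-\sqrt{(2\alpha/D)\log(1/\rho)\log T}\Big).$$

The minimax squared Hellinger risk has order $r_T/\sqrt{\log T}$. One estimator attains both rates without knowing $\alpha$ or $\rho$. Under a multi-step Doeblin condition, which is equivalent to uniform ergodicity, both risks are $\exp(-\Theta(\sqrt{\log T}))$. Finally, for every sequence of priors, including randomized ones, we construct one fixed process at which the posterior contracts at no polynomial rate.

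**Keywords:** Curse of Dimensionality, Hidden Markov Models, Transition Density, Minimax Risk, Gaussian Mixtures, Regeneration

**JEL Codes:** C11, C14, C32, C53

## 1 Introduction

A density forecast must be learned from the same history on which it conditions. Hidden Markov Gaussian mixtures are a common model for this task, because the latent state can carry both non-Gaussian shapes and long histories. Once the number of states is unrestricted, other assumptions have to keep the problem learnable.

Chang and Sangrey (2018, Theorem 7) propose two: uniform ergodicity and finite variance. They state that their posterior for the transition density then contracts at the Hellinger rate $\log(T)/\sqrt T$, with high probability over a random compression drawn independently of the data. The dimension enters only their constant.

We ask how good a guarantee these assumptions can support. Consider Gaussian components whose parameters depend on the hidden state and whose covariances are bounded below. Suppose the data have a bounded moment of order $\alpha\geq2$, and the hidden chain restarts from a fixed law with probability $1-\rho$ in each period. We prove that the minimax risks satisfy

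$$\mathcal R_{\mathrm{KL}}\asymp r_T,\qquad \mathcal R_h\asymp\frac{r_T}{\sqrt{\log T}},\qquad r_T:=\exp\Big(-\sqrt{\frac{2\alpha}{D}\log\frac1\rho\,\log T}\Big),\tag{1}$$

in Kullback-Leibler and squared Hellinger loss, respectively. Reaching Kullback-Leibler risk $\varepsilon$ therefore takes a sample size with

$$\log T=\frac{D}{2\alpha\log(1/\rho)}\log^2\frac1\varepsilon+O\Big(\log\frac1\varepsilon\Big).$$

This is superpolynomial in $1/\varepsilon$ even for one series, and its leading term is proportional to $D$.

Neither random compression nor pointwise asymptotics removes the obstruction. Every sequence of posteriors fails to contract polynomially at some fixed process in the class. Theorem 7 of Chang and Sangrey, read as a statement about hidden Markov Gaussian mixtures, is thus false, and no change of prior repairs it.

Our lower bounds apply to every larger class, including classes with autoregressive components. Our upper bounds do not allow autoregressive coefficients. For general uniformly ergodic chains we determine the order $\sqrt{\log T}$ of the exponent, but not its constant.

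Section 2 explains the rate, and Section 3 discusses earlier work. Section 4 defines the processes, and Section 5 builds a sieve for them. Section 6 states the rates, Section 7 gives the estimator, and Section 8 concludes. All proofs are in the appendices.

## 2 Intuition

Frequent restarts make the distant past unlikely to matter. A moment bound makes large observations unlikely. The difficulty is that these two unlikely events can coincide.

A run of the hidden chain survives $i$ periods with probability about $\rho^i$. Its $i$th mean can therefore have size $\rho^{-i/\alpha}$ at a constant cost to the $\alpha$th moment. A mean of that size takes about $\rho^{-iD/\alpha}$ values that can be told apart through the noise. Over $L$ periods, a run can spell about

$$\prod_{i\le L}\rho^{-iD/\alpha}\approx\exp\Big(\frac{D\log(1/\rho)}{2\alpha}L^2\Big)$$

different words. Let each word be followed by its own arbitrary label. When there are many more than $T$ words, most labels never appear in the sample. This happens once $\rho^L\approx r_T$.

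The $L$ periods share one moment budget, so only a fraction $1/L$ of runs can be of this kind. An unseen label is then due with probability about $\rho^L/L$. Missing it costs a constant in squared Hellinger distance, and order $L$ in Kullback-Leibler divergence. These are the two rates in (1).

The upper bound reverses this calculation. We track the moment budget that each run has spent, and stop modeling the run when that amount exceeds a large multiple of its survival probability. Counting the words that remain gives the same threshold.

## 3 Literature Review

The closest work is Han, Jiang, and Wu (2024), which builds on Han, Jana, and Wu (2021). For Gaussian hidden Markov models with $k$ states, identity covariances and means in a fixed cube, they obtain Kullback-Leibler risk of order $k(k+D)\log(T)/T$. They also give a matching lower bound when $k$ and $T$ are large enough. Their upper bound gives no guarantee when $k$ is unrestricted. We use their reduction from prediction to compression, which extends the one in Yang and Barron (1999).

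A second strand allows larger models. Sharan et al. (2018) bound the context length needed for prediction, and *Short-Context Prediction* (2026) extends such bounds to continuous states. The hard instances of Sharan et al. also embed a supervised learning problem in a hidden chain. Lehéricy (2018) proves oracle inequalities for misspecified hidden Markov models under forgetting assumptions. To our knowledge, the minimax rate under ergodicity and moment conditions has not been determined.

For independent Gaussian location mixtures with a bounded $\alpha$th moment, the squared Hellinger rate is $T^{-\alpha/(\alpha+D)}$ up to logarithms (Kim and Guntuboyina 2022). Heavy tails alone therefore do not explain (1). Rates of a similar shape arise with infinite-dimensional covariates under Hölder conditions (Chagny and Roche 2014). Here they arise although the noise is Gaussian and the dimension is fixed.

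We borrow several tools: splitting of Markov chains (Athreya and Ney 1978; Nummelin 1978), approximation of a mixture by sampled components (Wyner 1975), and description-length weights (Barron and Cover 1991). Our weight update is the Soft-Bayes rule of Orseau, Lattimore, and Legg (2017). Its Hellinger analysis uses a midpoint comparison in the spirit of Baraud (2011).

## 4 Data Generating Process

Fix $D\ge1$, $\alpha\ge2$, $\rho\in(0,1)$, and $M>\mathbb E|\epsilon|^\alpha$, where $\epsilon\sim N(0,I_D)$. Write $x_s^t=(x_s,\dots,x_t)$.

**Definition 1** (Data Generating Process). For $n\ge1$, the class $\mathcal P_n$ contains the laws of the processes

$$x_t=\mu(z_t)+\Sigma(z_t)^{1/2}\epsilon_t .$$

Here $z_t$ is a stationary Markov chain on a standard Borel space, with kernel $\Pi$ and marginal law $\pi$. The $\epsilon_t$ are i.i.d. $N(0,I_D)$ and independent of the chain. We require $\mathbb E|x_t|^\alpha\le M$ and, for some probability measure $\nu$ and all $z$,

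$$\Sigma(z)\succeq I_D,\qquad \Pi^n(z,\cdot)\ge(1-\rho)\nu(\cdot).$$

We have $\mathcal P_1\subset\mathcal P_n$. A chain is uniformly ergodic exactly when the last condition holds for some $n$ and $\rho$ (Meyn and Tweedie 1993, Theorem 16.0.2). Any known positive covariance floor can be rescaled to $I_D$.

The transition density is $p_t:=p(\cdot\mid x_1^{t-1})$. For a countable state space it is a Gaussian mixture with weights that depend on the past. This is the process of Chang and Sangrey with intercepts only. Their term "Gaussian process" expressly includes such multimodal and fat-tailed mixtures.

**Definition 2** (Approximating Model). A *restart model* $Q$ is a hidden Markov model with finitely many states and an initial law $\nu_Q$. State $k$ emits $N(\mu_k,v_kI_D)$, with $v_k\ge1/2$. With probability $\eta_k$ the next state is drawn afresh from $\nu_Q$. Otherwise it is a designated successor of $k$. All numerical parameters are rational.

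Let $q_t$ be the transition density of $Q$. Encode $Q$ by listing its parameters in a self-delimiting binary code, and let $|Q|$ be the length. Then $\sum_Q2^{-|Q|}\le1$. If there are $S$ states and all numerators and denominators are at most $H\geq2$ in absolute value, then

$$|Q|\le CS\log(SH).\tag{2}$$

Throughout, the positive constants $c,C$ and the meaning of "large" depend only on $(D,\alpha,M,\rho,n)$. We write

$$\gamma:=\log(1/\rho),\qquad L_T:=\sqrt{\frac{2\alpha\log T}{D\gamma}},\qquad\text{so that }r_T=\rho^{L_T}.$$

## 5 Sieve Construction

### 5.1 Representing the Joint Density

Let $P_{1:T}$ and $Q_{1:T}$ denote laws of $x_1^T$. The first result trades description length against accuracy. The division by $\log K$ in (3) is what allows us to match the lower bound up to constants.

**Theorem 1** (Representing the Joint Density). *For every $P\in\mathcal P_1$ and every large integer $K$, there is a restart model $Q$ such that*

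$$\log|Q|\le\frac{D}{2\alpha\gamma}\log^2\frac K{\log K}+C\log K\tag{3}$$

*and, for all $T$,*

$$\mathrm{KL}(P_{1:T}\|Q_{1:T})\le C\Big(\frac{T\log K}K+\log^2K\Big).$$

### 5.2 Representing the Transition Density

Let $h^2(f,g):=1-\int\sqrt{fg}$. The inequality $2h^2\le\mathrm{KL}$ would give a Hellinger bound that is too large by a factor $\log K$. We remove this factor by showing that each approximation failure causes only a bounded expected total loss.

**Theorem 2** (Representing the Transition Density). *The model in Theorem 1 can be chosen so that, for all $T$, it also satisfies*

$$\sum_{t=1}^T\mathbb E_P\,h^2(p_t,q_t)\le C\Big(1+\frac TK\Big).$$

### 5.3 General Uniformly Ergodic Chains

When $n>1$, observations emitted during a restart can link the past to the future. The Gaussian noise lets us break that link with positive probability, which gives a coarser sieve.

**Theorem 3** (Representation under Uniform Ergodicity). *For every $P\in\mathcal P_n$ and every large integer $K$, there is a restart model $Q$ with $\log|Q|\le C\log^2K$ such that, for all $T$,*

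$$\mathrm{KL}(P_{1:T}\|Q_{1:T})\le C\Big(1+\frac T{\sqrt K}\Big)\log K .$$

## 6 Convergence Rates

### 6.1 Problem Setup

A *forecast* is a conditional density $\hat p(\cdot\mid x_1^T)$ for $x_{T+1}$.

**Definition 3** (Risk). The risks of a forecast are

$$R_{\mathrm{KL}}(\hat p,P):=\mathbb E_P\,\mathrm{KL}\big(p_{T+1}\,\|\,\hat p(\cdot\mid x_1^T)\big),\qquad R_h(\hat p,P):=\mathbb E_P\,h^2\big(p_{T+1},\hat p(\cdot\mid x_1^T)\big).$$

The risk $R_h$ averages over histories. It is therefore at most the squared supremum Hellinger distance used by Chang and Sangrey, and lower bounds on $R_h$ apply to that distance too.

### 6.2 Minimax Rates

**Theorem 4** (Minimax Rates for the Transition Density). *For all large $T$,*

$$c\,r_T\le\inf_{\hat p}\sup_{P\in\mathcal P_1}R_{\mathrm{KL}}(\hat p,P)\le C\,r_T,$$

$$\frac{c\,r_T}{\sqrt{\log T}}\le\inf_{\hat p}\sup_{P\in\mathcal P_1}R_h(\hat p,P)\le\frac{C\,r_T}{\sqrt{\log T}}.$$

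*The forecast in Section 7 attains both upper bounds. The lower bounds also hold for randomized forecasts, and when the supremum is restricted to finite state spaces of arbitrary size with $\Sigma\equiv I_D$.*

**Theorem 5** (Rates under Uniform Ergodicity). *For each fixed $n$ and all large $T$, both minimax risks over $\mathcal P_n$ lie between $e^{-C\sqrt{\log T}}$ and $e^{-c\sqrt{\log T}}$. The same forecast attains the upper bound.*

### 6.3 Contraction Rates

A minimax bound lets the unfavorable process change with $T$, whereas a contraction theorem concerns one process. We now fix the process.

A *learning procedure* is a measurable map from a training sample $\tilde x_1^{T+1}\sim P$ and an independent random element $\omega_T$ to a conditional density $\hat p_T(\cdot\mid x_1^T)$. The law of $\omega_T$ does not depend on $P$. We evaluate $R_h(\hat p_T,P)$ on a fresh history, so it is a function of the training sample and $\omega_T$.

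**Theorem 6** (No Polynomial Contraction Rate). *For every sequence of learning procedures there is one $P\in\mathcal P_1$, with a countable state space and $\Sigma\equiv I_D$, such that for all but finitely many $T$,*

$$\Pr\Big(R_h(\hat p_T,P)<\frac{c\,r_T}{(\log T)^{3/2}}\Big)\le e^{-T/4}.$$

A posterior draw is a learning procedure, and $\omega_T$ can include any random compression or randomly chosen prior. Hence, for every $b>0$, the expected posterior mass within Hellinger distance $T^{-b}$ of the true transition density tends to zero. This remains true after conditioning on any set of compressions whose probability is bounded away from zero.

## 7 Estimation Strategy

Give each restart model the initial weight $\varpi_1(Q)\propto2^{-|Q|}$, and write $q_t^Q$ for its transition density. Define recursively

$$\bar q_t:=\sum_Q\varpi_t(Q)\,q_t^Q,\qquad \varpi_{t+1}(Q):=\varpi_t(Q)\,\frac{\bar q_t(x_t)+q_t^Q(x_t)}{2\bar q_t(x_t)}.\tag{4}$$

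Each update moves halfway toward the Bayes update, so one observation can at most halve a model's weight. The final forecast runs this recursion on windows of different lengths and averages the results:

$$\hat p(\cdot\mid x_1^T):=\frac1T\sum_{t=1}^T\bar q_t\big(\cdot\mid x_{T-t+2}^T\big).\tag{5}$$

It uses none of $\alpha,M,\rho,n$. We make no claim that it can be computed efficiently.

**Proposition 7** (Oracle Inequalities). *For every $P\in\mathcal P_n$, every restart model $Q$ and every $T\ge2$, the forecast (5) satisfies*

$$T\,R_{\mathrm{KL}}(\hat p,P)\le\mathrm{KL}(P_{1:T}\|Q_{1:T})+2|Q|+C\log T,$$

$$T\,R_h(\hat p,P)\le C\Big(\sum_{t=1}^T\mathbb E_P\,h^2(p_t,q_t)+|Q|+\log T\Big).$$

## 8 Conclusion

Uniform ergodicity, a covariance floor and a moment bound make the transition density of a hidden Markov Gaussian mixture uniformly learnable, but only at a subpolynomial rate. Under a one-step Doeblin condition, (1) gives that rate up to constants in both losses. Any polynomial guarantee needs a further assumption that excludes rare runs of growing, informative observations.

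The constant in the exponent under a multi-step condition remains open, as do upper bounds with switching autoregressive coefficients.

## Appendix A Regeneration

We repeatedly use the following bound, valid for $1/2\le v\le K$:

$$\mathrm{KL}\big(N(m,vI_D)\,\|\,N(0,KI_D)\big)\le\frac D2\log(2K)+\frac{|m|^2}{2K}.\tag{6}$$

**Lemma 1** (Independent Blocks). *Every $P\in\mathcal P_n$ can be realized as $x_t=m_t+\epsilon_t/\sqrt2$, together with a random set of cuts, so that the following hold.*

1. *The $\epsilon_t$ are i.i.d. standard Gaussian and independent of $(m_t)$ and the cuts. Also $\mathbb E|m_t|^2\le C$.*
2. *A cut follows each multiple of $3n$ independently, with a fixed probability $\kappa\ge c$.*
3. *The blocks of $(m_t)$ after any given cut are i.i.d. and independent of the $m_t$ and cuts before it. The expected sum of $|m_t|^2$ over a block is at most $C$.*

*Proof.* Given the hidden chain, draw $m_t\sim N(\mu(z_t),\Sigma(z_t)-I_D/2)$ independently. Put $\eta=1-\rho$, so that $\pi\ge\eta\nu$.

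Call $z$ good if $|\mu(z)|^2+\operatorname{tr}\Sigma(z)\le R$. By Markov's inequality, we can choose $R\le C$ so that $n$ consecutive states are all good with probability at least $1-\eta^2/16$. At a good state, the density of $m_t$ is at least some $\kappa_1\ge c$ on the unit cube.

Define

$$\Lambda(z,\cdot):=\Pr(z_1,\dots,z_n\text{ are good},\ z_n\in\cdot\mid z_0=z).$$

Let $\lambda(z,y)$ be a jointly measurable density of its absolutely continuous part with respect to $\nu$, and let $B=\{\lambda<\eta/2\}$. On $B$, the kernel $\Pi^n-\Lambda$ has density at least $\eta/2$. Since $\nu\le\pi/\eta$, it follows that $(\nu\otimes\nu)(B)\le1/8$.

Let $B_1$ contain the $z$ whose row section of $B$ has $\nu$-measure at most $1/4$. Define $B_2$ in the same way with column sections. Both sets have $\nu$-measure at least $1/2$. For $z\in B_1$ and $z'\in B_2$,

$$\int\lambda(z,y)\lambda(y,z')\,\nu(dy)\ge\eta^2/8 .$$

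Thus $\Lambda^2(z,\cdot)\ge(\eta^2/16)\nu'$ on $B_1$, where $\nu'=\nu(\cdot\mid B_2)$.

From any $z_0$, we have $z_n\in B_1$ with probability at least $\eta/2$. Hence the conditional law of $(m_1^{3n},z_{3n})$ dominates

$$\kappa\,\Gamma(z_0,dm_1^{3n})\,\nu'(dz_{3n}),\qquad\kappa:=\eta^3\kappa_1^{2n}/32 .$$

The probability kernel $\Gamma$ draws $m_1^n$ given $z_0$ and $z_n\in B_1$, and then draws the other $2n$ vectors uniformly from the unit cube.

In each frame of $3n$ periods, use this component with probability $\kappa$ and the normalized remainder otherwise. Place a cut after the frame in the first case. The state at a cut has law $\nu'$ independently of all the $m_t$ so far, which gives the independent blocks.

Finally, $\mathbb E|m_t|^2\le\mathbb E|x_t|^2\le C$. By the renewal-reward identity, the expected block sum is $(3n/\kappa)\mathbb E|m_t|^2$. ∎

**Lemma 2** (Information in the Past). *For $P\in\mathcal P_n$ and $T\ge2$, the mutual information satisfies $I(x_1^T;x_{T+1}^{2T})\le C\log T$.*

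*Proof.* Let $A\ge0$ be minimal such that a cut follows period $T+A$. Its mean, and hence its entropy $H(A)$, is bounded by $C$. Put $Y=x_{T+1}^{T+\min(A,T)}$. Given $A$, the observations after the cut are independent of those before it. Therefore

$$I(x_1^T;x_{T+1}^{2T})\le H(A)+I(x_1^T;Y\mid A)\le H(A)+I\big((m_t);Y\mid A\big).$$

Mutual information is at most the average divergence from any fixed output law. Take that law to be a product of $N(0,TI_D)$ laws. By (6), the last term is at most $\frac D2\log(2T)\,\mathbb EA+\frac12\mathbb E|m_t|^2$. ∎

## Appendix B Representation Theory

### B.1 The Joint Density

*Proof of Theorem 1.* Increasing $\rho$ preserves the Doeblin condition, so we may round $\rho$ up to a multiple of $1/K$. This changes the right side of (3) by $O(1)$, and all constants below are locally uniform in $\rho$.

**Step 1: Restarts.** Write $x_t=m_t+\epsilon_t$, where $m_t\sim N(\mu(z_t),\Sigma(z_t)-I_D)$ given the chain. Jensen's inequality gives $\mathbb E|m_t|^\alpha\le M$.

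Write $\Pi=(1-\rho)\nu+\rho\Pi_0$. Each period is then a restart with probability $1-\rho$, independently. At a restart, $(m_t)$ begins a fresh copy of the sequence $\xi=(\xi_1,\xi_2,\dots)$ generated by the initial law $\nu$ and the kernel $\Pi_0$. By stationarity,

$$(1-\rho)\sum_{k\ge1}\rho^{k-1}\mathbb E|\xi_k|^\alpha\le M.\tag{7}$$

For a finite or infinite word $w$ with letters in $\mathbb R^D$, define a block law $\Phi_w^v$ as follows. Draw a length $i$ with probability $(1-\rho)\rho^{i-1}$. Then draw independent observations $y_1,\dots,y_i$, with $y_k\sim N(w_k,vI_D)$ while the word lasts and $y_k\sim N(0,KI_D)$ afterward. We identify block laws with their densities on $\bigsqcup_i\mathbb R^{Di}$. The true block law is $F=\mathbb E\Phi^1_\xi$.

**Step 2: Stopping.** Define

$$S_i:=\sum_{k\le i}\rho^k(1+|\xi_k|^\alpha),\qquad\tau:=\min\{i\geq1:S_i>K\rho^i\}.$$

By (7),

$$\mathbb E\rho^\tau\le\mathbb ES_\infty/K\le C/K.\tag{8}$$

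Since $S_i\ge\rho$, we have $\tau-1\le\ell:=\lceil1+\gamma^{-1}\log K\rceil$.

Let $w$ be $(\xi_1,\dots,\xi_{\tau-1})$ with each coordinate rounded toward zero to a multiple of $1/K$. Put $F'=\mathbb E\Phi^1_w$. A block reaches position $k$ with probability $\rho^{k-1}$. Convexity and (6)–(8) give

$$\mathrm{TV}(F,F')\le\mathbb E\rho^{\tau-1}+C/K\le C/K,\tag{9}$$

$$\mathrm{KL}(F\|F')\le\frac C{K^2}+\mathbb E\sum_{k\ge\tau}\rho^{k-1}\Big(\frac D2\log(2K)+\frac{|\xi_k|^2}{2K}\Big)\le\frac{C\log K}K.\tag{10}$$

The last step uses $\alpha\ge2$.

**Step 3: Counting.** Let $\mathcal U$ be the set of words $u$ with letters in $\mathbb Z^D$ and length $0\le i\le\ell$ that satisfy

$$\sum_{k\le i}\rho^{k-i}|u_k|^\alpha\le K.$$

Rounding any possible $w$ toward zero gives a word in $\mathcal U$.

For $y>0$ we have $\sum_{a\in\mathbb Z^D}e^{-|a|^\alpha/y}\le C\max(1,y)^{D/\alpha}$. The number of words of length $i$ in $\mathcal U$ is therefore at most

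$$e^\ell\prod_{j=0}^{i-1}\sum_{a\in\mathbb Z^D}\exp\Big(-\frac{\ell|a|^\alpha}{K\rho^j}\Big)\le C^\ell\prod_{j\ge0}\max\Big(1,\frac{K\rho^j}\ell\Big)^{D/\alpha}.$$

Use $\sum_{j\ge0}(b-\gamma j)_+\le b+b^2/(2\gamma)$ with $b=\log(K/\ell)$. The integer $V:=3^{D\ell}|\mathcal U|$ then satisfies

$$\log V\le\frac D{2\alpha\gamma}\log^2\frac K{\log K}+C\log K.\tag{11}$$

If $|a-a'|^2\le D$, the $N(a,I_D)$ density is at most $(2e)^{D/2}\le3^D$ times the $N(a',2I_D)$ density. Consequently

$$\bar\Phi:=3^{D\ell}\sum_{u\in\mathcal U}\Phi_u^2$$

has mass $V$ and dominates every possible $\Phi_w^1$ pointwise.

**Step 4: Sampling.** Let $N=K^2V$, draw independent copies $w^0,\dots,w^N$ of $w$, and set

$$G:=\frac1{N+V}\Big(\bar\Phi+\sum_{j=1}^N\Phi^1_{w^j}\Big).$$

Fix a block $y$ and put $X_j=\Phi^1_{w^j}(y)>0$. The variable $X_0$ has mean $F'(y)$, is independent of $G$, and is at most $\bar\Phi(y)$. Exchangeability gives

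$$\mathbb E\frac{F'(y)}{G(y)}\le(N+V)\,\mathbb E\frac{X_0}{X_0+\dots+X_N}=\frac{N+V}{N+1}\le1+K^{-2}.$$

Thus $\mathbb E\log(F'(y)/G(y))\le K^{-2}$ for every $y$. Integrating against $F$ and $F'$ gives

$$\mathbb E\,\mathrm{KL}(F\|G)\le\mathrm{KL}(F\|F')+K^{-2},\qquad\mathbb E\,\mathrm{KL}(F'\|G)\le K^{-2}.$$

By Markov's inequality, some realization has both divergences at most three times these bounds. Fix it. By (9), (10) and Pinsker's inequality,

$$\mathrm{KL}(F\|G)\le\frac{C\log K}K,\qquad\mathrm{TV}(F,G)\le\frac CK.\tag{12}$$

**Step 5: The model.** The law $G$ is a uniform mixture over a list of $N+V$ words, counted with multiplicity. Let $Q$ have one state for each position of each word. Add a terminal state that emits $N(0,KI_D)$, follows the end of every word, and is its own successor. Every state restarts with probability $1-\rho$, and a restart chooses a word uniformly from the list.

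The block law of $Q$ is $G$. It has at most $(N+V)\ell+1$ states, and its means are bounded by $K$. So (2) and (11) give (3).

The restart indicators in periods $2,\dots,T$ have the same law under $P$ and $Q$. Revealing them can only increase the divergence, and given them the blocks are independent. A block of length $i$, possibly cut off at $T$, starts at a given $t\ge2$ with probability at most $(1-\rho)\rho^{i-1}$. These blocks contribute at most $T\,\mathrm{KL}(F\|G)$.

For the first block, use the empty word, which belongs to $\mathcal U$ and has weight at least $1/(N+V)$. By (6), this block contributes at most

$$\log(N+V)+C\log K+CT/K.$$

Since $\log(N+V)\le C\log^2K$, the result follows from (12). ∎

### B.2 The Transition Density

*Proof of Theorem 2.* Keep the model above and put $\delta=\mathrm{TV}(F,G)$. By (12), it suffices to prove

$$\sum_{t\le T}\mathbb E\,h^2(p_t,q_t)\le\frac{1+\rho}{1-\rho}(1+\delta T).\tag{13}$$

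Let $f_i$ and $g_i$ be the densities of the first $i$ observations of an uninterrupted run under $P$ and $Q$. Work with the two-sided stationary process. In each period, let $y$ be the current block up to and including that period, and let $i$ be its length. Using fresh randomness, raise a *flag* with probability $(1-g_i(y)/f_i(y))_+$. Each period is flagged with probability $\delta$.

Suppose a restart occurs in period $k\ge1$, and condition also on all earlier observations, restarts and flags. Let $p^\circ$ and $q^\circ$ be the path densities of the two processes started with a restart.

Consider the subprobability density of $x_k^{t-1}$ on the event that none of these periods is flagged. Given the restart pattern, each block contributes a factor of at most $\min(f_i,g_i)$, because its last period is unflagged. This includes the final partial block. The subprobability density is therefore at most

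$$\min(p^\circ,q^\circ)(x_k^{t-1})\le\frac1{1-\rho}\sqrt{p(x_k^{t-1}\mid x_1^{k-1})\,q(x_k^{t-1}\mid x_1^{k-1})}.\tag{14}$$

The inequality holds because each model gives probability at least $1-\rho$ to a restart at $k$, whatever the earlier observations.

Let $b_t$ be the integral of the square root in (14), with $b_k=1$. Integrating that square root against $h^2(p_t,q_t)$ gives $b_t-b_{t+1}$. The sum over $t$ telescopes. So the expected total loss from period $k$ through the first subsequent flag is at most $1/(1-\rho)$.

Start an *episode* at the first restart in a period $t\geq1$, and end it at its first flag. Start the next episode at the next restart, and so on. The starting periods are stopping times, and the expected number of them up to $T$ is at most $1+\delta T$. Episodes therefore contribute at most $(1+\delta T)/(1-\rho)$.

If period $t$ lies outside every episode, there has been no restart either since time zero or since an earlier flag. This has probability at most $\rho^t+\delta\sum_{j\ge1}\rho^j$. Since $h^2\le1$, these periods contribute at most $\rho(1+\delta T)/(1-\rho)$. This proves (13). ∎

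### B.3 General Uniformly Ergodic Chains

*Proof of Theorem 3.* Use the blocks of Lemma 1. Their length $i$ has a geometric tail, so $\Pr(i>\ell)\le1/K$ for some $\ell\le C\log K$. Call a block *regular* if $i\le\ell$ and all its $m_t$ satisfy $|m_t|\le K$. By the Markov and Cauchy-Schwarz inequalities,

$$\Pr(\text{irregular})\le C/K,\qquad\mathbb E[i\,\mathbf 1_{\text{irregular}}]\le C/\sqrt K.$$

Round regular blocks toward zero to the grid $K^{-1}\mathbb Z^D$. This gives $W\le e^{C\log^2K}$ possible words. Let $\beta_w$ be the probability that a block is regular and rounds to $w$.

At a restart, $Q$ chooses $w$ with probability $\lceil(K-2)W\beta_w\rceil/(KW)$. It emits the letters with $N(0,I_D/2)$ noise and then restarts. With the remaining probability, which is at least $1/K$, it enters a fallback state. That state emits $N(0,KI_D)$, restarts with probability $1/2$, and otherwise repeats. By (2), $\log|Q|\le C\log^2K$.

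Let $F$ and $G$ be the laws of an observed block under $P$ and $Q$. Tag a block by its word if it is regular and by its length otherwise, and match irregular blocks with the fallback state. The chain rule, convexity and (6) give

$$\mathrm{KL}(F\|G)\le\log\frac K{K-2}+\frac{D\,\mathbb Ei}{K^2}+C\log K\;\mathbb E[i\,\mathbf 1_{\text{irregular}}]+\frac CK\le\frac{C\log K}{\sqrt K}.$$

The sample is a function of the initial block, cut off at $T$, and the next $T$ blocks. These are independent under both laws. Matching the initial block with the fallback state costs at most $C\log K+CT/K$. The other blocks cost $T\,\mathrm{KL}(F\|G)$. ∎

## Appendix C Upper Bounds on the Risk

### C.1 The Oracle Inequalities

*Proof of Proposition 7.* Fix $Q$ and put $u_t=(q_t+\bar q_t)/2$. The weights in (4) always sum to one, so on every path

$$\sum_{t\le T}\log\frac{u_t(x_t)}{\bar q_t(x_t)}\le\log\frac1{\varpi_1(Q)}\le|Q|.\tag{15}$$

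Each summand is at least $-\log2$, so each is integrable. Since $\log(q_t/\bar q_t)\le2\log(u_t/\bar q_t)$,

$$\sum_{t\le T}\mathbb E\,\mathrm{KL}(p_t\|\bar q_t)\le\mathrm{KL}(P_{1:T}\|Q_{1:T})+2|Q|.\tag{16}$$

For the Hellinger bound, drop the subscript $t$ and set

$$a=h(p,q),\qquad b=h(u,\bar q),\qquad\psi=1-\sqrt{\bar q/u}.$$

Then $|\psi|\le1$ and $\log(u/\bar q)\ge2\psi$. Because $q-u$ has the sign of $\psi$ and $q\le2u$,

$$\int q\psi\ge\int u\psi=b^2,\qquad\int q\psi^2\le4b^2.$$

Write $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q(\sqrt p-\sqrt q)$. Cauchy-Schwarz gives

$$\Big|\int(p-q)\psi\Big|\le2a^2+4\sqrt2\,ab\le18a^2+b^2/2 .$$

Hence $\int p\log(u/\bar q)\ge b^2-36a^2$. Also $|\sqrt q-\sqrt{\bar q}|\le4|\sqrt u-\sqrt{\bar q}|$, so $h^2(p,\bar q)\le2a^2+32b^2$. With (15), this yields

$$\sum_{t\le T}\mathbb E\,h^2(p_t,\bar q_t)\le1154\sum_{t\le T}\mathbb E\,h^2(p_t,q_t)+32|Q|.\tag{17}$$

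It remains to account for the shortened windows in (5). Let $H_t$ be the conditional differential entropy of $x_t$ given $x_1^{t-1}$. It is finite and nonincreasing in $t$. By stationarity,

$$\Delta_t:=\mathbb E\,\mathrm{KL}\big(p_{T+1}\,\|\,p(\cdot\mid x_{T-t+2}^T)\big)=H_t-H_{T+1}.$$

Lemma 2 gives

$$\sum_{t\le T}\Delta_t\le\sum_{t\le T}(H_t-H_{T+t})=I(x_1^T;x_{T+1}^{2T})\le C\log T.$$

Convexity and stationarity bound $T\,R_{\mathrm{KL}}$ by the left side of (16) plus $\sum_t\Delta_t$. Together with the triangle inequality and $2h^2\le\mathrm{KL}$, they bound $T\,R_h$ by twice the left side of (17) plus $\sum_t\Delta_t$. ∎

### C.2 Choosing the Sieve

*Proof of the upper bounds in Theorems 4 and 5.* For $P\in\mathcal P_1$, take $K=\lceil e^{-B}\gamma L_T/r_T\rceil$ with a constant $B$. Then

$$\log K\sim\gamma L_T,\qquad\log(K/\log K)=\gamma L_T-B+o(1).$$

If $B$ is large enough, (3) gives, for large $T$,

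$$\log|Q|\le\log T-\big(DB/\alpha-C-o(1)\big)L_T\le\log T-2\gamma L_T.$$

So $|Q|/T\le r_T^2$. Theorems 1 and 2 and Proposition 7 now give

$$R_{\mathrm{KL}}\le\frac{C\log K}K\le Cr_T,\qquad R_h\le\frac CK\le\frac{Cr_T}{\sqrt{\log T}}.$$

For $P\in\mathcal P_n$, take $K=\lceil e^{c\sqrt{\log T}}\rceil$ in Theorem 3, with $c$ small enough that $|Q|\le\sqrt T$. Then apply Proposition 7 and $2R_h\le R_{\mathrm{KL}}$. ∎

## Appendix D Lower Bounds on the Risk

### D.1 The Unfavorable Processes

Put $a_i=\rho^{-i/\alpha}$. For each $L\geq1$, let $\mathcal W_L$ be a maximal $4\sqrt{DL}$-separated subset of $\prod_{i\le L}[0,a_i]^D$. The balls of that radius around its points cover the box, and each has volume at most $(32\pi e)^{DL/2}\le e^{3DL}$. Hence

$$N_L:=|\mathcal W_L|\ge\exp\Big(\frac{D\gamma}{2\alpha}L^2-3DL\Big).\tag{18}$$

The possible labels form the set $\mathcal Y_L=[0,a_L]^D\cap(2\mathbb Z)^D$, which has $J_L\ge(a_L/2)^D$ elements. The boxes $B_y=y+(-1,1)^D$, for $y\in\mathcal Y_L$, are disjoint. A *labeling* $\theta$ assigns $\theta_w\in\mathcal Y_L$ to each $w\in\mathcal W_L$, for every $L$.

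The hidden chain has an idle state with mean zero. It also has states $(L,w,i)$ for $w\in\mathcal W_L$ and $1\le i\le L+2$, with means

$$\mu(L,w,i)=\begin{cases}w_i,&i\le L\quad\text{(the word)},\\-a_Le_1,&i=L+1\quad\text{(the marker)},\\\theta_w,&i=L+2\quad\text{(the label)}.\end{cases}$$

Here $e_1$ is the first unit vector. All covariances equal $I_D$.

With probability $\rho$ the chain advances from $i$ to $i+1$; label states and the idle state advance to the idle state. With probability $1-\rho$ it restarts from $\nu$. For weights $\lambda_L\ge0$, the law $\nu$ gives mass $\lambda_L/N_L$ to each $(L,w,1)$ and the rest to the idle state. The stationary probabilities are

$$\pi(L,w,i)=(1-\rho)\rho^{i-1}\lambda_L/N_L .$$

Therefore $\mathbb E|\mu(z_t)|^\alpha\le C\sum_LL\lambda_L$. By Minkowski's inequality and $M>\mathbb E|\epsilon|^\alpha$, there is $c_0\in(0,1)$ such that the resulting law $P_\theta$ belongs to $\mathcal P_1$ for every $\theta$ whenever

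$$\sum_LL\lambda_L\le c_0.\tag{19}$$

By (18), we can fix a constant $C_0$ such that $L(T):=\lceil L_T+C_0\rceil$ satisfies $N_{L(T)}\ge64T$ for large $T$. Note that $\rho^{L(T)}\asymp r_T$.

### D.2 Unseen Labels

**Proposition 8.** *Let $T$ be large and $L=L(T)$. Assume (19) and $\lambda_L\ge c_0/(2L^3)$. Draw all labels independently and uniformly, and apply any learning procedure to $P_\theta$. With probability at least $1-8e^{-T/2}$ over the labels, the training sample and $\omega_T$,*

$$R_h(\hat p_T,P_\theta)\ge c\lambda_Lr_T,\qquad R_{\mathrm{KL}}(\hat p_T,P_\theta)\ge cL\lambda_Lr_T.$$

*Proof.* Write $N=N_L$ and $J=J_L$. For the fresh history $x_1^T$, let $\mathsf A$ be the event that $z_T=(L,W,L+1)$ for some word $W$. Its probability is

$$\Pr(\mathsf A)=(1-\rho)\rho^L\lambda_L\asymp\lambda_Lr_T.$$

Given $\mathsf A$, the word $W$ is uniform and independent of the hidden path before period $T-L$.

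**Step 1: The true density anticipates the label.** All estimates in this step are uniform in $\theta$. Let $\widehat W$ be the word of $\mathcal W_L$ nearest to $x_{T-L}^{T-1}$, and define

$$\mathsf E:=\{|x_T+a_Le_1|\le L\},\qquad\mathsf S:=\{z_T=(L,\widehat W,L+1)\}.$$

On $\mathsf A$, we have $\widehat W=W$ whenever the noise on the word has norm below $2\sqrt{DL}$. Thus $\Pr(\mathsf E\cap\mathsf S\mid\mathsf A)\to1$.

Off $\mathsf A$, the mean of $x_T$ is at distance at least $(1-\rho^{1/\alpha})a_L$ from the marker $-a_Le_1$. Since $a_L$ grows exponentially, the Gaussian tail bound gives $\Pr(\mathsf E\setminus\mathsf A)=o(\Pr(\mathsf A))$. It follows that $\Pr(\mathsf E\setminus\mathsf S)=o(\Pr(\mathsf A))$.

Let $\mathsf E'=\mathsf E\cap\{P_\theta(\mathsf S\mid x_1^T)\ge1/2\}$. Since $\mathsf E$ is determined by $x_1^T$, we have $\Pr(\mathsf E\setminus\mathsf E')\le2\Pr(\mathsf E\setminus\mathsf S)$. So for large $T$,

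$$\Pr(\mathsf E'\cap\mathsf S\mid\mathsf A)\ge3/4.\tag{20}$$

On $\mathsf E'\cap\mathsf S$, the true transition density satisfies

$$p_{T+1}(B_{\theta_W})\ge b:=\tfrac\rho2\Pr(|\epsilon|_\infty<1).\tag{21}$$

**Step 2: The estimate usually does not.** Condition throughout on $\mathsf A$. This does not change the joint law of the labels, the training sample and $\omega_T$. Say that a *hit* occurs if $\hat p_T(B_{\theta_W}\mid x_1^T)>J^{-1/2}$.

Let $\mathcal G$ reveal $\omega_T$, the hidden path and noise of the training sample, and the hidden path and noise of the fresh history in periods $1,\dots,T-L-1$. Let it also reveal the labels emitted along these two paths. There are at most $2T$ such labels. The hidden paths do not depend on $\theta$, so the other labels remain independent and uniform given $\mathcal G$.

For $w\in\mathcal W_L$ and $y\in\mathcal Y_L$, define

$$u_w(y):=\Pr\big(\hat p_T(B_y\mid x_1^T)>J^{-1/2}\ \big|\ \mathcal G,\ W=w\big).$$

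The last $L+1$ observations contain no label, so conditioning further on $\theta$ does not change $u_w(y)$. Since the boxes are disjoint, $\sum_yu_w(y)\le J^{1/2}$. Given $\mathcal G$, the variables $u_w(\theta_w)$ for unrevealed $w$ are therefore independent, lie in $[0,1]$, and have means at most $J^{-1/2}\le1/32$.

The probability of a hit given $\mathcal G$ and $\theta$ is

$$U=\frac1N\sum_wu_w(\theta_w).$$

Revealed words contribute at most $2T/N\le1/32$. Hoeffding's inequality gives

$$\Pr(U>1/8)\le e^{-N/128}\le e^{-T/2}.$$

By Markov's inequality, outside a set of $(\theta,\tilde x_1^{T+1},\omega_T)$ of probability at most $8e^{-T/2}$, the conditional probability of $U>1/8$ is at most $1/8$. The conditional probability of a hit is then at most $1/4$.

**Step 3: The loss.** Fix such a triple. By (20), with probability at least $\Pr(\mathsf A)/2$ the fresh history satisfies (21) and produces no hit. On that event, data processing with the set $B_{\theta_W}$ gives

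$$h^2\ge\tfrac12\big(\sqrt b-J^{-1/4}\big)^2\ge c,\qquad\mathrm{KL}\ge\tfrac b2\log J-\log2\ge cL.$$

Both losses are nonnegative elsewhere, so integrating proves the claim. ∎

### D.3 Completing the Proofs

*Proof of the lower bounds in Theorems 4 and 5.* Put $\lambda_L=c_0/L$ for $L=L(T)$, set all other weights to zero, and delete the unused states. The chain is finite and satisfies (19).

A possibly randomized forecast is a learning procedure that ignores its training sample. By Proposition 8, its risks averaged over $\theta$ and the randomization are at least $cr_T$ and $cr_T/L$. The suprema over $\theta$ are at least as large. Since $L\asymp\sqrt{\log T}$, Theorem 4 follows. Theorem 5 follows from $\mathcal P_1\subset\mathcal P_n$. ∎

*Proof of Theorem 6.* Put $\lambda_L=c_0/(2L^3)$ for all $L$. Then (19) holds, and $P_\theta$ does not depend on $T$. Let $f_T(\theta)$ be the probability, given $\theta$, that the Hellinger bound in Proposition 8 fails. For large $T$ we have $\mathbb Ef_T(\theta)\le8e^{-T/2}$, so

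$$\mathbb E\sum_Te^{T/4}f_T(\theta)<\infty.$$

Almost every labeling therefore satisfies $f_T(\theta)\le e^{-T/4}$ for all but finitely many $T$. Fix one. Since $\lambda_{L(T)}\asymp(\log T)^{-3/2}$, the process $P_\theta$ has the required property. ∎
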